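# A short hardness proof for partial inverse shortest paths when only weight increases are allowed

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial inverse shortest path problem, a leader changes arc weights by as little as possible in the $\ell_1$-norm so that some shortest path contains a set of required arcs. Ley and Merkert proved that if weights may only be increased, this problem is $\mathcal{NP}$-complete on directed acyclic graphs, already for one required arc. In this note, we give a shorter proof by a reduction from vertex cover. The required arc has weight one and all other arcs have weight zero. One direction of the proof exhibits a cut, and the other exhibits arc-disjoint paths of two arcs each. Since the required arc ends in the sink, the proof also answers a question from the preprint of Ley and Merkert. A small extension yields their companion result for the assignment problem with only weight increases and one required edge.

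**Keywords:** Bilevel Optimization, Inverse Problems, Shortest Paths, Computational Complexity

**Mathematics Subject Classification:** 90C27, 90C35, 90C60

## 1 Introduction

In a partial inverse combinatorial problem, a leader prescribes part of a follower's solution and pays for changing the follower's objective until some optimal solution contains that part. For shortest paths, prescribing the whole solution leads to a linear program [1]. Prescribing one arc is much harder. Ley and Merkert [10, Theorem 3.1] showed that the partial inverse shortest path problem with only weight increases (PISPP-W+) is $\mathcal{NP}$-complete on a directed acyclic graph (DAG) with a single required arc. From this they derived the same for the partial inverse assignment problem with only weight increases (PIAP-W+) [10, Theorem 3.2].

Their proof adapts a reduction from 3-SAT by Lai and Orlin [9]. It links a chain of variable gadgets to a chain of clause gadgets by shortcut arcs whose weights depend on their position. The shortcuts must be protected from the leader, so they receive large modification costs, which are then simulated by many subdivided parallel copies. Optimality of the intended path is checked by distinguishing types of shortcuts.

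The contribution of this note is a proof that needs one chain and one nonzero weight. It has no protected arcs, no auxiliary costs and no case distinction. A graph with $m$ edges and vertex cover number $\tau$ becomes an instance of linear size with optimal value exactly $2m+\tau$. The only outside result used for hardness is the $\mathcal{NP}$-hardness of vertex cover. Moreover, Ley and Merkert ask whether PISPP-W+ stays hard when all required arcs are connected to the source or sink [10, Section 6]. Our instances show that it does.

Section 2 defines the problems, shows membership in $\mathcal{NP}$ and discusses the earlier work on which we build. Section 3.1 contains the hardness proof for shortest paths, and Section 3.2 extends it to assignments.

## 2 Partial inverse problems with only weight increases

### 2.1 Definition and notation

We write $[m]=\{1,\dots,m\}$ and $w(F)=\sum_{a\in F}w_a$, and we identify a path with its arc set where convenient.

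An instance of PISPP-W+ on a DAG consists of an acyclic digraph $D=(N,A)$, a source $s$, a sink $t$, rational weights $d$, a set $R\subseteq A$ of required arcs and a rational budget $K$. The question is whether there are $w\in\mathbb{R}^A$ and an $s$-$t$-path $P$ with

$$w\ge 0,\qquad w(A)\le K,\qquad R\subseteq P,\qquad P \text{ is a shortest } s\text{-}t\text{-path for } d+w .$$

As in [10], increases may be fractional, a unit of increase costs the same on every arc, and ties are broken in favour of the leader. PIAP-W+ is defined in the same way, with minimum-weight perfect matchings of a bipartite graph in place of shortest paths.

A *vertex cover* of an undirected graph is a set of vertices that meets every edge. Deciding whether a given graph has a vertex cover of size at most a given number $k$ is $\mathcal{NP}$-complete [7].

### 2.2 Optimality conditions

Membership in $\mathcal{NP}$ follows from the standard dual description of complete inverse problems, cf. [1].

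**Lemma 2.1.** *PISPP-W+ on a DAG and PIAP-W+ belong to $\mathcal{NP}$.*

*Proof.* For PISPP-W+, discard all nodes not reachable from $s$, and use an $s$-$t$-path $P\supseteq R$ as the certificate. It is shortest for $d+w$ if and only if there are node values $\pi$ with $\pi_v-\pi_u\le d_{uv}+w_{uv}$ for all arcs $(u,v)$ and with equality on $P$. For necessity, take the distances from $s$; for sufficiency, sum along any $s$-$t$-path. Together with $w\ge0$ and $w(A)\le K$, this is a linear system in $(w,\pi)$, whose feasibility can be decided in polynomial time [8].

For PIAP-W+, the certificate is a perfect matching $M\supseteq R$. By duality for the assignment problem [8], it is optimal if and only if there is $\pi$ with $\pi_u+\pi_v\le d_{uv}+w_{uv}$ for all edges $uv$ and with equality on $M$. This again gives a linear system. □

### 2.3 Existing literature

**Partial inverse problems.** The proof in [10], based on [9], is the only earlier proof of the theorem that we know. Grüne et al. [6] recently gave a general hardness theorem for partial inverse problems, but it concerns $\mathcal{NP}$-hard follower problems. Miller et al. [11] show that forcing shortest paths through a given edge by *deleting* edges is APX-hard. Their reduction already applies when the whole path is prescribed, a case that is polynomially solvable for continuous increases.

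**Related problems.** The skeleton of our construction is known. A path makes a sequence of choices, each choice is attached to a shared node, and a shared node is paid for only once. Chechik, Johnson, Parter and Peleg [2] use this pattern for secluded paths. The closest constructions are the reductions from set cover to connectivity preserving minimum cuts by Duan and Xu [5] and, for directed arc cuts, by Duan, Jafarian, Al-Shaer and Xu [4]; see Duan [3] for acyclic graphs. In [2, 4, 5], the shared nodes are made expensive by a large scaling factor. We avoid scaling by joining each choice directly to the sink, which fixes the cost of the chain at $2m$. Fractional increases are handled by the usual lower bound from arc-disjoint paths.

## 3 Complexity results

### 3.1 PISPP with only weight increases on a DAG

**Theorem 3.1.** *PISPP-W+ on a DAG is strongly $\mathcal{NP}$-complete, even if $|R|=1$. This remains true if the required arc ends in the sink and has weight $1$, while all other arcs have weight $0$.*

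The idea is that a path through the required arc selects one endpoint of each edge of a given graph. Blocking the free routes to the sink then costs two units per edge and one unit per selected vertex.

*Proof.* By Lemma 2.1, only hardness remains. Let a graph $H=(V,E)$ with $E=\{e_1,\dots,e_m\}$, $m\geq 1$, and an integer $k\le |V|$ form an instance of vertex cover.

**Construction of instance.** The digraph $D=(N,A)$ has nodes $s=s_0,s_1,\dots,s_m$, the sink $t$, the vertices of $V$, and a node $x_{iv}$ for each $i\in[m]$ and $v\in e_i$. Its arcs are

$$
\begin{aligned}
&(s_{i-1},x_{iv}),\ (x_{iv},s_i),\ (x_{iv},v),\ (x_{iv},t) && (\,i\in[m],\ v\in e_i\,),\\
&(v,t) && (\,v\in V\,),\\
&r=(s_m,t),
\end{aligned}
$$

see Figure 1. Let $R=\{r\}$, $d_r=1$ and $d_a=0$ for $a\ne r$. The budget is $K=2m+k$.

$$
\begin{array}{ccccc}
s_{i-1} & \longrightarrow & x_{iv} & \longrightarrow & s_i\\
 & & \downarrow & \searrow & \\
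 & & v & \longrightarrow & t
\end{array}
$$

*Figure 1: The arcs for one endpoint $v$ of the edge $e_i$. The arc $(v,t)$ is shared by all edges at $v$.*

The construction takes polynomial time. Every arc points forward in the order $s_0,\{x_{1v}\},s_1,\dots,\{x_{mv}\},s_m,V,t$, so $D$ is acyclic. The $s$-$t$-paths containing $r$ are exactly the paths

$$P=(s_0,x_{1c_1},s_1,\dots,x_{mc_m},s_m,t)\qquad\text{with } c_i\in e_i \text{ for all } i\in[m]. \tag{1}$$

**Claim.** $H$ has a vertex cover of size at most $k$ if and only if the constructed instance is a yes-instance.

**Forward direction.** Let $C$ be a vertex cover with $|C|\le k$. Choose $c_i\in e_i\cap C$ for all $i$, and let $P$ be the path (1). Let $S$ consist of $C$ and all nodes of $P$ except $t$. Apart from $r$, the arcs leaving $S$ are

- the $m$ arcs $(s_{i-1},x_{iv})$ with $v\neq c_i$,
- the $m$ arcs $(x_{ic_i},t)$, and
- the $|C|$ arcs $(v,t)$ with $v\in C$.

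Increase their weights by one, at total cost $2m+|C|\le K$. Now every arc leaving $S$ has weight $1$, so every $s$-$t$-path has weight at least $1$. The path $P$ has weight exactly $1$ and is therefore shortest.

**Backward direction.** Let $w\ge0$ with $w(A)\le K$ make a path $P$ of the form (1) shortest. The set $C=\{c_1,\dots,c_m\}$ is a vertex cover. Consider the following $2m+|C|$ pairwise arc-disjoint paths:

- $(s_{i-1},x_{iv},t)$ for every $i\in[m]$ and $v\in e_i$;
- $(x_{iv},v,t)$ for every $v\in C$, using one index $i$ with $c_i=v$.

Each such path $Q$ leads from a node of $P$ to $t$ and has $d(Q)=0$. The part of $P$ from that node to $t$ contains $r$, so its modified weight is at least $1$. Replacing this part by $Q$ cannot shorten $P$, hence $w(Q)\ge1$. Summing over all these paths gives

$$2m+|C|\le w(A)\le 2m+k,$$

and thus $|C|\le k$. □

The instances in [10] have positive weights. Our use of zero weights is only a convenience.

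**Remark 3.2.** Hardness with one required arc ending in the sink persists on DAGs in which all weights equal $1$. Put $h(s_i)=2i$, $h(x_{iv})=2i-1$, $h(v)=2m$ for $v\in V$, and $h(t)=2m+1$. Add $h(q)-h(p)$ to the weight of each arc $(p,q)$. All $s$-$t$-paths gain the same amount, and all weights now lie in $[2m]$. Then subdivide each arc into arcs of weight $1$, and require the last piece of $r$. Only the total increase on the pieces of an arc matters, so the answer is unchanged. Reversing all arcs gives the same results for a required arc that starts in the source.

### 3.2 PIAP with only weight increases

**Theorem 3.3.** *PIAP-W+ is strongly $\mathcal{NP}$-complete, even if $|R|=1$, the bipartite graph is simple and all weights are $0$ or $1$.*

As in [9, 10], we pass from paths to matchings by the classical splitting of nodes. The disjoint paths of the previous proof become alternating cycles. We give each cycle its own return route, so that no parallel edges are needed.

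*Proof.* Membership in $\mathcal{NP}$ is part of Lemma 2.1. For hardness, let $H$, $k$, $D$ and $K$ be as above.

**Construction of instance.** Obtain $D'$ from $D$ by adding, for $i\in[m]$ and $j\in[3]$, a node $z_{ij}$ with arcs $(s_m,z_{ij})$ and $(z_{ij},s_i)$. The bipartite graph has a vertex $p^+$ for each node $p\ne t$ of $D'$ and a vertex $p^-$ for each node $p\neq s$. It has an edge $p^+q^-$ for each arc $(p,q)$, which we identify with that arc, and a *splitting edge* $p^+p^-$ for each $p\ne s,t$. The edge $r$ is required and has weight $1$, all other edges have weight $0$, and the budget is $K$.

The non-splitting edges of a perfect matching leave $s$ once and enter $t$ once. Every other node is either entered and left once or not met at all. These edges therefore form an $s$-$t$-path of $D'$ and possibly some cycles, all node-disjoint. Conversely, an $s$-$t$-path $P$ and the splitting edges of the nodes outside $P$ form a perfect matching $M(P)$. Every cycle of $D'$ passes through $s_m$, and the nodes $z_{ij}$ can be entered only from $s_m$. Hence the perfect matchings containing $r$ are exactly the $M(P)$ with $P$ as in (1).

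**Forward direction.** Given a vertex cover of size at most $k$, take $P$, $S$ and $w$ as before, with no increase on the new edges. Add all nodes $z_{ij}$ to $S$, which does not change the set of arcs leaving $S$. Every perfect matching contains an $s$-$t$-path and so has modified weight at least $1$. The matching $M(P)$ has weight $1$ and is optimal.

**Backward direction.** Let $w\ge0$ of total at most $K$ make $M=M(P)$ optimal, with $P$ as in (1). Again, $C=\{c_1,\dots,c_m\}$ is a vertex cover. For a given $i$, write $x=x_{ic_i}$, and let $y=x_{iv}$ for the other endpoint $v$ of $e_i$. For $j\in[3]$, the path

$$(t^-,\,s_m^+,\,z_{ij}^-,\,z_{ij}^+,\,s_i^-,\,x^+)$$

is $M$-alternating, starts with $r$ and ends with an edge of $M$. Close it to an alternating cycle $Z_{ij}$ by appending

$$
\begin{array}{ll}
(x^+,t^-) & \text{for } j=1,\\
(x^+,x^-,s_{i-1}^+,y^-,y^+,t^-) & \text{for } j=2,\\
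(x^+,c_i^-,c_i^+,t^-) & \text{for } j=3.
\end{array}
$$

Take all cycles $Z_{i1}$ and $Z_{i2}$, and for each $v\in C$ one cycle $Z_{i3}$ with $c_i=v$. No two of these $2m+|C|$ cycles share an edge outside $M$. Exchanging edges along such a cycle $Z$ cannot improve $M$, so

$$w(Z\setminus M)=(d+w)(Z\setminus M)\ge(d+w)(Z\cap M)\ge d_r=1 .$$

Summation yields $2m+|C|\le K$, and thus $|C|\le k$. □

## 4 Conclusion

The hardness of PISPP-W+ on a DAG with one required arc follows from comparing a cut with a family of arc-disjoint paths. It is already present when the required arc touches the source or the sink. Unless $\mathcal{P}=\mathcal{NP}$, a branching rule that merely connects the required arcs to a terminal therefore does not always lead to polynomially solvable subproblems. Our instances contain a subdivision of the vertex cover graph, and their sink has large degree. It would be interesting to see whether an equally short argument exists for planar DAGs or for DAGs of bounded degree.
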